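# Recovering from Selection Bias with Small Tables

Claude

*Autonomous unpublished manuscript*

## Appendix 1 (background)

We work with Markovian causal models over finite-valued variables (Pearl 2000). The graph $G_s$ is acyclic and consists of a node set $V$ and a childless selection node $S$ with parent set $R$. The *family* $Fa_U$ of $U\in V$ consists of $U$ and its parents. We write $d$ for the size of the largest family in $V$, so $d$ places no limit on $|R|$. Every node counts as its own ancestor.

A *model* specifies finite state spaces, strictly positive factors $p_U=P(u|pa_U)$, and a strictly positive selection probability $w(v_R)=P(S=1|v_R)$. Here $v_A$ is the restriction of a configuration $v$ to $A$. The population distribution and the biased distribution are

$$P(v)=\prod_{U\in V}p_U,\qquad P_s(v)=P(v|S=1)\propto w(v_R)P(v).$$

Expectation under $P_s$ is written $E_s$. Primes refer to a second model on the same state spaces.

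Bareinboim, Tian, and Pearl (2014, Theorem 2) assume that the population distribution of a set $T$ is known. When $X\cup C\subseteq T$ and $(Y\perp\!\!\!\perp S|X,C)$, they obtain

$$P(y|x)=\sum_c P_s(y|x,c)\,P(c|x).\tag{1}$$

Both factors require the whole separating set to be recorded on the same unit. Lemma 5 and Theorem 4 of their supplement show that passing through a chain of separators recovers no additional queries of this kind. Such a chain can, however, use smaller tables. This suggests the question studied here: **how many variables must be measured together in order to recover from selection bias?** The question arises whenever a study splits its questionnaire or releases only low-order cross-tabulations.

**Definition 1** (recoverability from tables). *A biased table is a marginal $P_s(v_M)$ with $M\subseteq V$. An external table is a marginal $P(v_J)$ with $J\subseteq T$. A table has order $k$ if it involves at most $k$ variables. A quantity is recoverable from a collection of tables if any two models that agree on these tables agree on the quantity.*

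The answer has two parts.

1. If $P(v_T)$ is available in full, the biased study never has to measure the separator jointly. Its family tables suffice wherever eq. (1) or the selection-backdoor adjustment applies (Theorem 2). For $P(v)$ we give a complete criterion covering every collection of biased tables (Theorem 1). Arithmetic formulas can require arbitrarily larger tables than recoverability does (Theorem 3).

2. If both sources are limited to order $k$, we determine the least sufficient $k$, in every graph, up to a factor of four (Theorem 6):
$$\max\{d,\;h/2\}\;\le\;k^*\;\le\;h+2d.$$
The number $h$ is a graphical cut parameter (Definition 2). It can stay bounded while every set that d-separates $Y$ from $S$ grows without bound.

The algorithms of Bareinboim and Tian (2015) and Correa, Tian, and Bareinboim (2019) start from a joint biased distribution, as do the generic results of Evans and Didelez (2015). Lee and Bareinboim (2020) and Tikka, Hyttinen, and Karvanen (2021) accept several partial tables and search for formulas, so Theorem 3 limits what their approach can find.

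The best general bound on the order that we can extract from earlier work is $\max\{d,|R|\}$. It holds because $P_s$ lies in the log-linear model generated by $R$ and the families (Armen and Evans 2018, Lemma 2), and is therefore determined by those marginals (Birch 1963). We know of no earlier lower bound reflecting the cost of selection.

We use the following form of d-separation.

**Moralization criterion** (Lauritzen et al. 1990). *For disjoint sets $X,Y,Z$, the set $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of $An(X\cup Y\cup Z)$. This is the undirected graph in which the family of each node of that set is made complete.*

## Appendix 2 (proofs)

**Lemma 1.** *Let $A\subseteq V$ be an ancestral set containing $R\cup T$, let $B\subseteq A\setminus(R\cup T)$, and put $B^+=\{U\in A:Fa_U\cap B\ne\emptyset\}$. Suppose that $Fa_U\subseteq B\cup T$ for all $U\in B^+$. Then the factors $p_U$, $U\in B^+$, are recoverable from $P(v_T)$ and the biased tables of their families.*

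*Proof.* We first show that $P(v_T)$ determines

$$N(v_T)=\sum_{v_B}\prod_{U\in B^+}p_U.$$

This step is the c-component argument of Tian and Pearl (2002). Order $A$ topologically as $U_1,U_2,\dots$, and let $A_i=\{U_1,\dots,U_i\}$. By the hypothesis on $B$,

$$P(v_{T\cap A_i})=N_i\bar N_i,\qquad N_i=\sum_{v_{B\cap A_i}}\ \prod_{U\in B^+\cap A_i}p_U,$$

where $\bar N_i$ is the product of the other factors of $A_i$, summed over $A_i\setminus(B\cup T)$. If $U_i\in B^+$ then $\bar N_i=\bar N_{i-1}$, and otherwise $N_i=N_{i-1}$. Hence

$$N=\prod_{i:\,U_i\in B^+}\frac{P(v_{T\cap A_i})}{P(v_{T\cap A_{i-1}})}.$$

Now take two models that agree on the given tables, so that $N=N'$. The marginal of $P_s$ on $A$ is proportional to $w\prod_{U\in A}p_U$, and only the factors of $B^+$ involve $B$. Thus $P_s(v_B|v_T)=\prod_{B^+}p_U/N$, and

$$L:=\sum_{U\in B^+}\log\frac{p'_U}{p_U}=\log\frac{P'_s(v_B|v_T)}{P_s(v_B|v_T)}.\tag{2}$$

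By the right side of eq. (2) and Gibbs' inequality, $E_sL\le0\le E'_sL$, with strict inequalities unless $L\equiv0$. By the left side, $E_sL=E'_sL$, because each summand is a function of one shared table. Therefore $\prod_{B^+}p_U=\prod_{B^+}p'_U$.

Summing out the last node of $B^+$ removes its factor from both products. Dividing then shows that this factor is the same in both models. Repeating the step gives the claim. QED. □

**Theorem 1.** *Let $\mathcal M$ be any collection of subsets of $V$. The distribution $P(v)$ is recoverable from $P(v_T)$ and the tables $P_s(v_M)$, $M\in\mathcal M$, if and only if $R\subseteq T$ and every family is contained in $T$ or in a member of $\mathcal M$.*

*Proof.* (if) Factors whose families lie in $T$ are read from $P(v_T)$. Lemma 1, with $A=V$ and $B=V\setminus T$, gives all the others.

(only if) Let $P$ be uniform on $\{-1,1\}^V$, and let $w'$ be constant.

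Case 1. Some $U\in R$ lies outside $T$. Put $P'=P\cdot(1+u/2)$ and $w=(1+u/2)/2$. Then $P_s=P'=P'_s$ and $P(v_T)=P'(v_T)$, but $P\ne P'$.

Case 2. Some family $Fa_U$ lies in no available table. Put $P'=P\cdot(1+\pi/2)$, where $\pi$ is the product of the signs in $Fa_U$, and let $w$ be constant. Only $p_U$ has changed, and every marginal that omits a member of $Fa_U$ is still uniform. QED. □

**Remark.** When $R\subseteq T$, Gibbs' inequality shows that $P$ is the unique maximizer of $\sum_U E_s\log p'_U$ subject to $P'(v_T)=P(v_T)$. Likelihoods constrained by external data are familiar (e.g., Chatterjee et al. 2016). Here the objective uses only family tables, and $w$ is never modeled.

The same reasoning applies with latent confounders. In that case $\log(P'/P)$ is a sum of terms, each depending on one c-component and its parents (Tian and Pearl 2002). If $R\subseteq T$, biased tables on these sets, together with $P(v_T)$, recover $P(v)$.

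**Theorem 2.** *The following are recoverable from $P(v_T)$ and the biased family tables.*

*(a) $P(y|x)$, if $X\cup C\subseteq T$ and $(Y\perp\!\!\!\perp S|X,C)$ for some $C$.*

*(b) $P(y|do(x))$ for single nodes $X,Y$, if some set $Z\subseteq T$ of non-descendants of $X$ blocks all back-door paths from $X$ to $Y$ and satisfies $(Y\perp\!\!\!\perp S|X,Z)$.*

Part (b) covers the selection-backdoor criterion of Bareinboim, Tian, and Pearl (2014). By contraction, the non-descendant part of a set satisfying their criterion is such a $Z$.

*Proof.* (a) Let $A=An(X\cup Y\cup C\cup R)$. Delete $X\cup C$ from the moral graph of $A\cup\{S\}$, and let $B$ be the set of nodes reachable from $Y$. Since $S$ is unreachable, $B\cap R=\emptyset$. Lemma 1 applies with $X\cup C$ in place of $T$. It recovers $P(v_B|x,c)=\prod_{B^+}p_U/N$, which together with $P(c|x)$ gives $P(y|x)$.

(b) Let $A_0=An(\{X,Y\}\cup Z\cup R)$. Delete $\{X\}\cup Z$ from the moral graph of $A_0\cup\{S\}$, and let $B_0$ be the set of nodes reachable from $Y$. Again $S$ is unreachable.

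We have $P(y|do(x))=\sum_zP(y|x,z)P(z)$. The term $P(y|x,z)$ is determined by the factors $p_U$, $U\in A_0$, whose families meet $B_0$. These families lie in $B_0\cup\{X\}\cup Z$.

Put $A=An(Z\cup R)$. If $U\notin A$, then $S$ is not a descendant of $U$, so $p_U=P_s(u|pa_U)$. The remaining factors follow from Lemma 1, with $B=B_0\cap A$ and with $Z$ in place of $T$, provided none of their families contains $X$. Suppose that $U\in A$ and that $Fa_U$ meets $B_0$ and contains $X$.

Case 1. $U$ is a child of $X$. Then $U$ is not an ancestor of $\{X\}\cup Z$. So $U\in B_0$, and $U$ has a directed path to $S$ that avoids $\{X\}\cup Z$. This makes $S$ reachable, a contradiction.

Case 2. $U=X$, so $X$ has a parent in $B_0$. Every directed path from $B_0$ to $S$ meets $\{X\}\cup Z$, so $B_0\subseteq An(\{X,Y\}\cup Z)$. Thus all families in $A_0$ that meet $B_0$ belong to nodes of this ancestral set. Deleting the arrows out of $X$ leaves the set unchanged, and its moral graph still joins $Y$ to $X$ by a path avoiding $Z$. So $Z$ leaves a back-door path open, a contradiction. QED. □

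Let the *star* be the graph with arrows $Y\to C_i\to S$ for $i=1,\dots,n$, and with $T=\{C_1,\dots,C_n\}$. By Theorem 2, $P(y|c_1)$ is recoverable from $P(v_T)$ and the two-way tables $P_s(y,c_i)$.

An *arithmetic formula* is a finite expression built from table entries and rational constants by addition, subtraction, multiplication and division. Derivations in the probability calculus and the do-calculus produce such formulas.

**Theorem 3.** *In the star, if $2k<n$, no arithmetic formula in $P(v_T)$ and the biased tables of order $k$ equals $P(y|c_1)$ on all binary models.*

*Proof.* We construct a model with rational tables and an irrational target. Let all variables be signs, let $Y$ be uniform, and put

$$P(c_i|y)=f_y(c_i)=\tfrac12\big(1+yc_i/\sqrt2\big).$$

Odd powers of $\sqrt2$ cancel in $P(c_1,\dots,c_n)$, so this table is rational. The target $P(y|c_1)=f_y(c_1)$ is irrational.

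Let $\mathcal U_y$ consist of the functions $c\mapsto P(y,c)g(c)$, where $g$ is a sum of functions of at most $k$ coordinates each. The products $\prod_if_{y_i}(c_i)$ form a basis of all functions of $c$. The space $\mathcal U_y$ is spanned by those products with $y_i\ne y$ in at most $k$ places. Since $2k<n$, the sum $\mathcal U_1+\mathcal U_{-1}$ is direct.

Choose a rational distribution $P^\circ(y,c)$ close to $P$. Define a linear functional that sends $P(y,\cdot)g\in\mathcal U_y$ to $\sum_cP^\circ(y,c)g(c)$. On a fixed complement of $\mathcal U_1\oplus\mathcal U_{-1}$, let it send $f$ to $\sum_cf(c)$. Write this functional as $f\mapsto\sum_cf(c)\tilde w(c)$.

As $P^\circ\to P$ we have $\tilde w\to1$, so we may assume $\tilde w>0$. Take $w$ proportional to $\tilde w$. Every biased table of order $k$ then equals the corresponding rational table of $P^\circ$. QED. □

We now limit the order of the external tables as well. For the next definition, set $Fa_S=R$.

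**Definition 2** (conduit, exposure). *Let $Y\in V\setminus R$ and $K\subseteq V\setminus\{Y\}$. For $H\subseteq V$, let $\Gamma_K(H)$ be the undirected graph on $H\cup\{S\}$ that joins two nodes when their families share a variable outside $K\cup\{Y\}$. The set $H$ is a $K$-conduit from $Y$ if*

*(i) every node of $H$ belongs to $R$ or has a child in $H$;*

*(ii) $\Gamma_K(H)$ is connected;*

*(iii) $H$ contains a child of $Y$.*

*The set $K$ exposes $Y$ if there is no $K$-conduit from $Y$. We write $h(Y)$ for the least size of a set that exposes $Y$.*

Let $\kappa(Y)$ be the largest number of directed paths from $Y$ to $R$ that pairwise share only $Y$.

**Lemma 2.** *We have $\kappa(Y)\le h(Y)\le d\,\kappa(Y)$. Moreover, every set that d-separates $Y$ from $S$ exposes $Y$.*

*Proof.* A directed path from $Y$ to $R$ that avoids $K$ becomes a $K$-conduit when $Y$ is removed from it. This gives the first inequality.

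By Menger's theorem, some set $D\subseteq V\setminus\{Y\}$ of size $\kappa(Y)$ meets all directed paths from $Y$ to $R$. Put $K=\bigcup_{U\in D}Fa_U\setminus\{Y\}$. By (i) and (iii), a $K$-conduit contains a node of $D$. That node is isolated in $\Gamma_K(H)$, contradicting (ii). This gives the second inequality.

Finally, a $K$-conduit consists of ancestors of $S$. By (ii) and (iii), it yields a path from $Y$ to $S$ that avoids $K$ in the moral graph of $An(S)$. So $K$ does not d-separate $Y$ from $S$. □

**Theorem 4.** *Let $Y\notin R$. If two models agree on all biased tables of order $h(Y)+2d$, then $P'(v)/P(v)$ does not depend on the value of $Y$.*

*Proof.* Let $K$ expose $Y$, with $|K|=h(Y)$. Put $K^+=K\cup\{Y\}$ and $\ell=\log(P'/P)$.

We eliminate variables in stages. We maintain a set $H$ of nodes whose factors remain, a set $W$ of remaining variables, and a positive function $\psi(v_{K^+})$, with the following properties.

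1. $W$ contains $R$ and the family of every node of $H$.
2. $\displaystyle\sum_{v_{V\setminus W}}\frac{P'(v)}{\psi(v_{K^+})}=\prod_{U\in H}p'_U$.
3. $\ell$ depends only on $v_W$.

Initially $H=W=V$ and $\psi=1$. A move chooses $H_0\subseteq H$ and $B\subseteq W$ in one of three ways.

*Move 1.* $H_0=B=\{U\}$, where $U\in H\setminus R$ has no child in $H$.

*Move 2.* $H_0$ is a connected component of $\Gamma_K(H)$ that does not contain $S$, and $B=\bigcup_{U\in H_0}Fa_U\setminus K^+$.

*Move 3.* $H_0=\emptyset$ and $B=\{Y\}$, where $Y\in W$ lies in no family of a node of $H$.

In each case $B$ is disjoint from $R$ and from the families of $H\setminus H_0$. Define

$$N=\sum_{v_B}\prod_{U\in H_0}p'_U,\qquad q(v_B|v_{W\setminus B})=\frac1N\prod_{U\in H_0}p'_U.$$

The function $N$ is constant in Moves 1 and 3, and depends only on $K^+\cap(W\setminus B)$ in Move 2. The move replaces $(H,W,\psi)$ by $(H\setminus H_0,\,W\setminus B,\,\psi N)$. This preserves properties 1 and 2.

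To preserve property 3, we must show that $\ell$ does not depend on $v_B$. We compare $\ell$ with its value after resampling $B$, a device related to the estimating equations of Baddeley (2000). With $H,W,\psi$ as they are before the move, put

$$F(v_W)=\ell(v_W)-\sum_{\tilde v_B}q(\tilde v_B|v_{W\setminus B})\,\ell(\tilde v_B,v_{W\setminus B}).$$

Fixing the variables outside $W$ at arbitrary values in $\sum_U\log(p'_U/p_U)$ writes $\ell$ as a sum of functions of the sets $Fa_U\cap W$. Apart from $B$, the kernel $q$ depends on at most $d-1$ variables in Move 1, only on $K^+$ in Move 2, and on no variables in Move 3. So $F/\psi$ is a sum of functions of at most $|K^+|+(d-1)+d=h(Y)+2d$ variables each. The agreement of the tables gives

$$E_s[F/\psi]=E'_s[F/\psi].\tag{3}$$

Let $\omega=N\prod_{U\in H\setminus H_0}p'_U$, a positive function of $v_{W\setminus B}$. By property 2, the right side of eq. (3) is a positive multiple of

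$$\sum_{v_{W\setminus B}}w'\omega\sum_{v_B}qF=0.$$

Since $P=P'e^{-\ell}$ and $\ell$ depends only on $v_W$, the left side is a positive multiple of

$$\sum_{v_{W\setminus B}}w\,\omega\sum_{v_B}q\,e^{-\ell}F=\sum_{v_{W\setminus B}}w\,\omega\;\mathrm{Cov}_q(e^{-\ell},\ell).\tag{4}$$

The function $t\mapsto e^{-t}$ is strictly decreasing and $q>0$. Each covariance in eq. (4) is therefore negative, unless $\ell$ is constant in $v_B$, in which case it is zero. The sum vanishes, so property 3 is preserved.

Apply Moves 1 and 2 until neither is available. The process ends because each of these moves shrinks $H$. The final $H$ satisfies (i) and (ii) of Definition 2. Since $K$ exposes $Y$, it contains no child of $Y$, and by (i) it does not contain $Y$ either. If $Y$ is still in $W$, apply Move 3. Property 3 now gives the result. QED. □

For the converse, we turn a conduit into a means of sending information from $Y$ to $S$ that cannot be seen from $K$. From here on, each variable is a tuple of components. The next construction adapts the parity models for hedges (Shpitser and Pearl 2006) and the cancelling keys used against wiretappers (Jain 2004).

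**Lemma 3.** *Suppose that $K$ does not expose $Y$. Let $Y$ have a component $\theta\in(-1,1)$ that is drawn independently of its parents. One can add sign-valued components to the nodes, generated by positive factors compatible with $G_s$, and define a function $s$ of the new components in $R$, so that*

1. *$E[s|\theta]=\theta$;*
2. *the new components in $K\cup\{Y\}$ are jointly independent of $(\theta,s)$;*
3. *the distribution of all new components given $\theta$ is an affine function of $\theta$.*

*Proof.* Let $H$ be a $K$-conduit, and let $U_0\in H$ be a child of $Y$. Fix a spanning tree of $\Gamma_K(H)$.

For each tree edge $e$, choose a variable outside $K\cup\{Y\}$ that lies in the families of both endpoints. Give that variable a fresh uniform sign $\eta_e$ as a component. For $U\in H\cup\{S\}$, let $m_U$ be the product of the $\eta_e$ over the tree edges at $U$. This is a function of $Fa_U$, and $\prod_{U\in H\cup\{S\}}m_U=1$.

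For $U\in H$, let $\mathrm{next}(U)$ be $S$ if $U\in R$, and a child of $U$ in $H$ otherwise. Give each $U\in H$ the component

$$o_U=\varepsilon_U\,m_U\prod_{U':\,\mathrm{next}(U')=U}o_{U'}.\tag{5}$$

The $\varepsilon_U$ are fresh noise signs, independent given $\theta$. They have mean $1/2$, except that $\varepsilon_{U_0}$ has mean $\theta$. A node draws its own signs $\eta_e$ first and then $o_U$, so the factors are positive and compatible with $G_s$.

Define

$$s=2^{|H|-1}\,m_S\prod_{U:\,\mathrm{next}(U)=S}o_U.$$

Substituting eq. (5) repeatedly gives $s=2^{|H|-1}\prod_{U\in H}\varepsilon_U$, which proves item 1.

The map $(\eta_e)\mapsto(m_U)_{U\in H}$ is a bijection, as one sees by solving from the leaves of the tree toward $S$. For fixed $\varepsilon$, eq. (5) is a bijection from $(m_U)_{U\in H}$ to $(o_U)_{U\in H}$. Thus $(o_U)_{U\in H}$ is uniform given $(\theta,\varepsilon)$. No $\eta_e$ is stored in $K\cup\{Y\}$, so item 2 follows.

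Item 3 holds because $\theta$ enters only through the probability $(1+\theta\varepsilon_{U_0})/2$. □

We call this construction a *$K$-channel* for $\theta$, and $s$ its *output*. Any number of channels can be added with fresh randomness, and they are then independent given $\theta$.

**Theorem 5.** *Let $Y\notin R$, and let $j,k\ge0$ be integers with*

$$k+\max\{j,k\}<h(Y).$$

*Then there are two models that agree on all biased tables of order $k$ and on all population marginals of order $j$ that omit $Y$, while $P'/P$ is a nonconstant function of $Y$.*

The threshold has the same form as the one for two-way secure message transmission (Dolev et al. 1993). External tables play the part of listeners, and biased tables that of disruptors.

*Proof.* Let $\mathcal K$ consist of the subsets of $V\setminus\{Y\}$ with fewer than $h(Y)$ elements. A $K$-channel exists for each $K\in\mathcal K$. Put $r=|\mathcal K|$, and choose a set $\Omega\subset(-1,1)$ of $r^2+2$ points. By counting equations, there is a nonzero function $\chi$ on $\Omega$ with

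$$\sum_{t\in\Omega}\chi(t)\,t^i=0\qquad(0\le i\le r^2).\tag{6}$$

*Step 1: hiding from one external table.* Fix $J\subseteq V\setminus\{Y\}$ with $|J|\le j$. Give $Y$ a component $\theta$ that is uniform on $\Omega$, and add the following channels for it:

- a *private group* of $|\Omega|$ $K$-channels for each $K\in\mathcal K$ containing $J$;
- a *public group* of $r$ $K$-channels for each $K\in\mathcal K$.

By Lemma 3, the private components stored in $J$ have a distribution free of $\theta$. Each of the $r^2$ public channels contributes a factor affine in $\theta$. Hence $P(v_J|\theta)$ is a polynomial of degree at most $r^2$ in $\theta$, and eq. (6) gives

$$E[\chi(\theta)|v_J]=0.\tag{7}$$

*Step 2: an estimator that no biased table disturbs.* We construct a function $\sigma(v_R)$ such that

$$E[\sigma|v_{M\cup\{Y\}}]=\chi(\theta)\quad\text{for all }M\subseteq V\setminus\{Y\},\ |M|\le k.\tag{8}$$

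The private groups will supply a short list containing $\theta$, and the public groups will select $\theta$ from that list.

For $t\in\Lambda\subseteq\Omega$, take the Lagrange polynomial of degree $|\Lambda|-1$ that equals $1$ at $t$ and $0$ on the rest of $\Lambda$. Given a group with outputs $s_1,s_2,\dots$, replace the $i$th power in this polynomial by $s_1\cdots s_i$. Call the result $\lambda_{\Lambda,t}$. Then $\sum_{t\in\Lambda}\lambda_{\Lambda,t}=1$ identically.

Say that a word $b\in\Omega^{\mathcal K}$ *points to* $t$ if, for some $M\subseteq V\setminus\{Y\}$ with $|M|\le k$, we have $b_K=t$ for all $K\in\mathcal K$ containing $M$. A word points to at most one value. Indeed, for two such sets $M,M'$ we have $M\cup M'\in\mathcal K$ because $2k<h(Y)$, so both values equal $b_{M\cup M'}$. Put $\Phi(b)=\chi(t)$ if $b$ points to $t$, and $\Phi(b)=0$ if it points to no value.

Let $a=(a_K)$ range over the words with entries in $\Omega$ that are indexed by the private groups. Let $\Lambda(a)$ be the set of entries of $a$, so that $1\le|\Lambda(a)|\le r$. Define

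$$\sigma=\sum_a\ \prod_{K\supseteq J}\lambda^{\mathrm{priv},K}_{\Omega,\,a_K}\ \sum_{b\in\Lambda(a)^{\mathcal K}}\Phi(b)\prod_{K\in\mathcal K}\lambda^{\mathrm{pub},K}_{\Lambda(a),\,b_K}.\tag{9}$$

The superscripts name the group used. Each group has enough outputs for the required degree.

Fix $M$ and condition on $v_{M\cup\{Y\}}$. This reveals $\theta$ and some components of each channel, so the channels remain independent. The conditional mean of eq. (9) is therefore obtained by replacing each $\lambda$ by its conditional mean. These means may be negative, but within each group they still sum to one over $t\in\Lambda$.

If $K\supseteq M$, Lemma 3 shows that each output of a $K$-channel keeps the conditional mean $\theta$. For such a group, the conditional mean of $\lambda_{\Lambda,t}$ is $\mathbf 1[t=\theta]$ whenever $\theta\in\Lambda$.

Since $j+k<h(Y)$, there is a private group with $K=J\cup M$. So only words $a$ with $\theta\in\Lambda(a)$ receive nonzero weight. For such an $a$, only words $b$ with $b_K=\theta$ for all $K\supseteq M$ receive nonzero weight. All these words point to $\theta$. The inner weights sum to one, and so do the outer weights. This proves eq. (8).

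*Step 3: all external tables at once.* Take an independent copy of the construction for each $J\subseteq V\setminus\{Y\}$ with $|J|\le j$. Each node holds its components from all copies, together with one spare fair sign. Call the resulting distribution $P$, and put

$$\chi^*=\prod_J\chi(\theta_J),\qquad\sigma^*=\prod_J\sigma_J.$$

Conditional expectations factor over the copies. Thus $E[\chi^*|v_J]=0$ for every $J$ by eq. (7), and $E[\sigma^*|v_{M\cup\{Y\}}]=\chi^*$ for every $M$ by eq. (8). In particular $E\sigma^*=E\chi^*=0$, and $\chi^*$ is a nonconstant function of $Y$.

For small $\delta>0$, define two models by

$$\Big(P,\ \ w=\tfrac12(1+\delta\sigma^*)\Big)\qquad\text{and}\qquad\Big(P'=P\cdot(1+\delta\chi^*),\ \ w'=\tfrac12\Big).$$

The distribution $P'$ differs from $P$ only in how $Y$ draws the $\theta_J$, so it is positive and compatible with $G_s$. We have $P'(v_J)=P(v_J)$ for every $J$. For every $M$,

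$$P_s(v_{M\cup\{Y\}})=P(v_{M\cup\{Y\}})\,(1+\delta\chi^*)=P'_s(v_{M\cup\{Y\}}).$$

Every biased table of order $k$ is a marginal of one of these. QED. □

By Theorem 1, no tables recover $P(v)$ unless $R\subseteq T$. When $R\subseteq T$, let $k^*$ be the least $k$ such that $P(v)$ is recoverable from the biased and external tables of order $k$. Let $h$ and $\kappa$ be the maxima of $h(Y)$ and $\kappa(Y)$ over $Y\in V\setminus T$, with value zero if $T=V$.

**Theorem 6.** *For every $G_s$ and every $T\supseteq R$,*

$$\max\{d,\;h/2\}\;\le\;k^*\;\le\;h+2d.$$

*The upper bound is at most four times the lower bound, and it needs external tables of order $d$ only. In particular, $k^*$ is bounded over a class of graphs if and only if $d$ and $\kappa$ are bounded over that class.*

*Proof.* Case 2 in the proof of Theorem 1, applied to a largest family, gives $k^*\ge d$. Theorem 5 with $j=k$ gives $k^*\ge h/2$.

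For the upper bound, let two models agree on the biased tables of order $h+2d$ and on the external tables of order $d$. By Theorem 4, $\ell=\log(P'/P)$ depends only on $v_T$. Fixing the other variables writes $\ell$ as a sum of functions of the sets $Fa_U\cap T$. The external tables then give

$$\sum_v\big(P'(v)-P(v)\big)\log\frac{P'(v)}{P(v)}=0.$$

Each term is nonnegative, and is zero only if $P'(v)=P(v)$. So $P=P'$. This last step is the usual uniqueness argument for raking (Birch 1963; Little and Wu 1991). The final assertion follows from Lemma 2. QED. □

**Corollary 1.** *Let $h_0=\max_{Y\notin R}h(Y)$. For any external data, every population quantity that is recoverable using all of $P_s(v)$ is recoverable using only its tables of order $h_0+2d$. No order below $h_0/2$ has this property.*

*Proof.* If two models agree on these tables, Theorem 4 shows that $P'/P$ is a function of $v_R$. Replace $w'$ by a small multiple of $wP/P'$. The two biased distributions then coincide, and neither population has changed. This proves the first claim.

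For the second, $P(v_{V\setminus R}|v_R)=P_s(v_{V\setminus R}|v_R)$ is recoverable from $P_s(v)$. It differs between the two models of Theorem 5. □

**Example 1.** In the star, $d=2$ and $h=\kappa=n$. Two-way biased tables suffice when the full external table is known. For $n\ge5$, they do not suffice when the external tables have order $n-3$. If both sources have the same order, that order must be at least $n/2$. Without selection, two-way tables alone would determine $P$.

**Example 2.** Take arrows $Y\to C_i\leftarrow Z_i$ for $i=1,\dots,n$, add the chain $C_1\to\cdots\to C_n$, and let $R=T=\{Z_1,\dots,Z_n,C_n\}$. Each $Z_i$ is adjacent to both $Y$ and $S$ in the moral graph. So every set that d-separates $Y$ from $S$ contains all the $Z_i$, and eq. (1) needs a biased table on more than $n$ variables.

However, every directed path from $V\setminus T$ to $R$ ends at $C_n$. Hence $\kappa=1$, $d\le4$ and $h\le4$. Tables of order twelve recover the entire population distribution, whatever the value of $n$.

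**Remark.** Theorem 6 does not give the exact value of $k^*$. We also do not determine the exact trade-off between $j$ and $k$ in the range between Theorems 1 and 5. The counterexamples of Theorem 5 use large state spaces, so smaller tables may suffice when the variables are known to be binary. The positive results hold for every choice of finite state spaces.

## Appendix 3 (algorithm)

Exposure can be tested by running the graphical part of the proof of Theorem 4. The procedure alternates sink removal, as in Sink-Recover (Bareinboim, Tian, and Pearl 2014), with a component step like that of Tian and Pearl (2002).

**Procedure Peel($G_s,Y,K$)**

1. Set $H=V$.
2. Repeat while either operation applies:

   (a) Delete from $H$ a node outside $R$ that has no child in $H$.

   (b) Delete from $H$ a component of $\Gamma_K(H)$ that does not contain $S$.
3. Report that $K$ exposes $Y$ if and only if $H$ contains no child of $Y$.

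Neither operation can delete a node of a conduit contained in $H$, so every conduit survives. Conversely, the final $H$ is itself a conduit if it contains a child of $Y$. The test is therefore exact, and it makes at most $|V|$ deletions.

**Procedure Table-Plan($G_s,T$)**

1. If $R\not\subseteq T$, report that $P(v)$ is not recoverable.
2. For each $Y\in V\setminus T$:

   (a) Use maximum flow to find a smallest $D\subseteq V\setminus\{Y\}$ that meets all directed paths from $Y$ to $R$.

   (b) Set $K_Y=\bigcup_{U\in D}Fa_U\setminus\{Y\}$.

   (c) Discard members of $K_Y$ as long as Peel confirms that it still exposes $Y$.
3. Request the biased tables on $K_Y\cup\{Y\}\cup Pa_U\cup Fa_{U'}$, for all $Y\notin T$ and $U,U'\in V$.
4. Request the external tables on $Fa_U\cap T$, for all $U\in V$.

These requests include every table used in the proofs of Theorems 4 and 6, and those proofs work for any exposing set. Hence any model that reproduces the requested tables has the true population distribution. The plan is computed in polynomial time and lists at most $|V|^3+|V|$ tables. Their order is at most $d(\kappa+2)$, which is at most $(2d+2)k^*$. We make no claim about the cost of fitting a model to them.

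## References

Armen, A. P., and Evans, R. J. 2018. Towards characterising Bayesian network models under selection. arXiv:1811.05530.

Baddeley, A. J. 2000. Time-invariance estimating equations. *Bernoulli* 6(5):783–808.

Bareinboim, E., and Tian, J. 2015. Recovering causal effects from selection bias. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence*.

Bareinboim, E.; Tian, J.; and Pearl, J. 2014. Recovering from selection bias in causal and statistical inference. In *Proceedings of the 28th AAAI Conference on Artificial Intelligence*, with supplemental material.

Birch, M. W. 1963. Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society, Series B* 25(1):220–233.

Chatterjee, N.; Chen, Y.-H.; Maas, P.; and Carroll, R. J. 2016. Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association* 111(513):107–117.

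Correa, J. D.; Tian, J.; and Bareinboim, E. 2019. Identification of causal effects in the presence of selection bias. In *Proceedings of the 33rd AAAI Conference on Artificial Intelligence*.

Dolev, D.; Dwork, C.; Waarts, O.; and Yung, M. 1993. Perfectly secure message transmission. *Journal of the ACM* 40(1):17–47.

Evans, R. J., and Didelez, V. 2015. Recovering from selection bias using marginal structure in discrete models. In *UAI 2015 Workshop on Advances in Causal Inference*.

Jain, K. 2004. Security based on network topology against the wiretapping attack. *IEEE Wireless Communications* 11(1):68–71.

Lauritzen, S. L.; Dawid, A. P.; Larsen, B. N.; and Leimer, H.-G. 1990. Independence properties of directed Markov fields. *Networks* 20(5):491–505.

Lee, S., and Bareinboim, E. 2020. Causal effect identifiability under partial-observability. In *Proceedings of the 37th International Conference on Machine Learning*.

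Little, R. J. A., and Wu, M.-M. 1991. Models for contingency tables with known margins when target and sampled populations differ. *Journal of the American Statistical Association* 86(413):87–95.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. New York: Cambridge University Press.

Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of the 21st National Conference on Artificial Intelligence*.

Tian, J., and Pearl, J. 2002. A general identification condition for causal effects. In *Proceedings of the 18th National Conference on Artificial Intelligence*.

Tikka, S.; Hyttinen, A.; and Karvanen, J. 2021. Causal effect identification from multiple incomplete data sources: A general search-based approach. *Journal of Statistical Software* 99(5).
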